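# Minimax multiclass classification under minimal mass and tail assumptions for every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor theory replaces the strong density assumption by two weaker ones: small balls must carry enough mass, and the region where they do not must be light. With Hölder smoothness $\alpha\le1$, margin exponent $\beta$, dimension $d$ and tail exponent $p$, the optimal excess risk is known to be $n^{-\alpha(1+\beta)/(2\alpha+d+\alpha\beta/p)}$, up to logarithmic factors. We show that this formula fails for $\alpha>1$. The denominator of the exponent acquires the additional term
$$\Gamma=\frac{(\alpha-1)^2d\gamma}{\alpha d-\gamma},\qquad \gamma=\beta(1-1/p)_+ .$$
The loss occurs even for features spread uniformly over a known Lipschitz graph. It disappears when the minimal mass assumption is stated relative to a Lebesgue density. A single plug-in classifier, computed by convex programming, attains both rates without knowing any parameter. The constants do not depend on the number of classes.

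**Keywords:** multiclass classification, nearest neighbors, minimal mass assumption, minimax rates, adaptive procedures.

## Introduction

In multiclass classification one observes independent pairs $S_n=\{(X_i,Y_i)\}_{i=1}^n$, with $X_i\in\mathbb R^D$ and $Y_i\in\{1,\dots,M\}$, and predicts the label of a new pair $(X,Y)$ from the same law. Let $\mu$ be the law of $X$ and let $\eta_m(x)=\mathbb P(Y=m\mid X=x)$. A rule $f$ is compared with the Bayes rule $f^*(x)\in\operatorname{argmax}_m\eta_m(x)$ through its excess risk
$$\mathcal E(f)=\mathbb P(Y\ne f(X))-\mathbb P(Y\ne f^*(X))=\int\big(\eta_{f^*(x)}(x)-\eta_{f(x)}(x)\big)\,d\mu(x).$$

Suppose that the $\eta_m$ are $\alpha$-Hölder and that the margin condition of [12] holds with exponent $\beta$. For two classes, Audibert and Tsybakov [3] obtained the rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ for every $\alpha>0$. They needed the strong density assumption: $\mu$ has a density bounded above and below on a compact regular subset of $\mathbb R^d$.

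Much of the recent theory of nearest neighbors is an effort to remove this assumption. Chaudhuri and Dasgupta [8] measured smoothness by the mass of balls. Gadat, Klein and Marteau [10] introduced the minimal mass and tail assumptions. Under these, Puchkin and Spokoiny [14] constructed an adaptive multiclass classifier with the rate
$$n^{-\frac{\alpha(1+\beta)}{2\alpha+d+\alpha\beta/p}}\tag{0.1}$$
up to logarithms. Such arguments use only a lower bound on $\mu(B(x,r))$. Reeve, Cannings and Samworth [16] therefore imposed the tail condition directly on the *lower density* $\inf_r\mu(B(x,r))/r^d$, and found the same exponent. Their formulation covers singular distributions and lets $d$ be an intrinsic dimension. Smooth manifolds are treated in [15].

The Hölder results in these papers stop at $\alpha=1$; see Remark 2.1 of [10]. Work on higher smoothness asks more of $\mu$. Samworth [20] and Cannings, Berrett and Samworth [7] assume a smooth density. Zhao and Lai [23] assume that ball averages of $\eta$ have a second-order bias, which also constrains $\mu$. Bickel and Li [6] use a smooth manifold. In the related problem of subgroup selection, [17] replaces the lower density by a stronger regularity condition once $\alpha>1$. It is natural to ask whether such conditions are only technical, so that (0.1) holds for every $\alpha$. We show that they are not.

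Our contributions are as follows:

- we find the minimax rate under the lower density condition for $\alpha>1$; it is polynomially slower than (0.1) when $p>1$ and $\beta>0$ (the parameter values that remain unsettled are listed after Theorem 3.2);
- we show that the slower rate already occurs on Lipschitz graphs;
- we prove that (0.1) does extend to all $\alpha$ under the density form of the assumptions used in [10, 14], so two formulations with the same rate for $\alpha\le1$ separate for $\alpha>1$;
- we give one classifier that attains all these rates and adapts to $\alpha,\beta,p$ and $d$.

The main new tools are a correction of the nearest neighbor estimate that works for an arbitrary distribution (Lemma A.2), a packing bound that needs no doubling condition (Lemma A.3), and a matching two-scale construction.

Section 1 states the assumptions, Section 2 describes the classifier, and Section 3 contains the results. The proofs are in the appendices.

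## 1. Preliminaries and notations

Let $B(x,r)$ be the closed Euclidean ball. For $\alpha>0$ put $\ell=\lceil\alpha\rceil-1$ and
$$\|g\|_\alpha=\max\Big\{\max_{|k|\le\ell}\sup_x|\partial^kg(x)|,\ \max_{|k|=\ell}\sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{\|x-y\|^{\alpha-\ell}}\Big\}.$$
Fix $L,A\ge1$. We assume that the $\eta_m$ have versions defined on $\mathbb R^D$ with
$$\|\eta_m\|_\alpha\le L,\qquad 1\le m\le M.\tag{A1}$$
Let $\Delta(x)$ be the difference between the two largest of $\eta_1(x),\dots,\eta_M(x)$. The margin condition, with $\beta\ge0$, is
$$\mu(\Delta\le t)\le At^\beta,\qquad t>0.\tag{A2}$$
For $0<d\le D$, the lower density is
$$\omega(x)=\inf_{0<r\le1}\frac{\mu(B(x,r))}{r^d}.$$
Our only assumption on $\mu$ is that, for some $p\in(0,\infty]$,
$$\mu(\omega<v)\le(Av)^p,\qquad 0<v<1/A.\tag{A3}$$
For $p=\infty$ this means that $\mu(B(x,r))\ge r^d/A$ for $\mu$-almost all $x$ and all $r\le1$. With $d=D$, a bounded support gives (A3) with $p=1$, and a finite moment of order $s$ gives it with $p=s/(s+D)$; see [16].

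We also consider the minimal mass and tail assumptions in the form used in [10, 14]. Here $d=D$, and $\mu$ has a Lebesgue density $\pi$ such that
$$\mu(B(x,r))\ge \pi(x)r^d/A\quad(x\in\mathbb R^d,\ r\le1),\qquad \mu(\pi<v)\le(Av)^p\quad(v<1/A).\tag{A3$'$}$$
This implies (A3) with $A^2$ in place of $A$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\alpha,\beta,p,d,D,L,A$. They never depend on $n$ or $M$.

Put $\gamma=\beta(1-1/p)_+$. Except in Proposition 1.1, we assume throughout that
$$p>\frac{\alpha}{2\alpha+d},\qquad(\alpha\wedge1)\gamma<d.\tag{1.1}$$
The first inequality is also required in [14, 16]. The second excludes a boundary value and a degenerate range.

**Proposition 1.1.** *If (A1)–(A3) hold and $(\alpha\wedge1)\gamma>d$, then (A2) holds with every exponent, for a suitable constant.*

*Proof.* Let $\theta=\alpha\wedge1$. Order statistics are 1-Lipschitz in the maximum norm, so
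$$|\Delta(x)-\Delta(y)|\lesssim\|x-y\|^\theta.\tag{1.2}$$
If $\Delta(x)\le t\le1$, then $\Delta\lesssim t$ on $B(x,t^{1/\theta})$, and (A2) gives $\omega(x)\lesssim t^{\beta-d/\theta}$. For $p=\infty$ this bounds $\Delta$ away from zero. For finite $p$, (A3) yields (A2) with $p(\beta-d/\theta)$ in place of $\beta$. This affine map has slope $p>1$, and $\beta$ exceeds its fixed point. Hence its iterates tend to infinity. ∎

## 2. The algorithm

We use a weighted vote whose weights may be negative and depend on the whole configuration of the features. For a test point $x$ and $w\in\mathbb R^n$, the worst-case bias is
$$b_\alpha(x,w)=\sup_{\|g\|_\alpha\le1}\Big|g(x)-\sum_{i=1}^nw_ig(X_i)\Big|.$$
Define
$$w(x)=\operatorname*{argmin}_{w\in\mathbb R^n}\big\{b_\alpha(x,w)^2+\|w\|^2\big\},\tag{2.1}$$
$$\widehat\eta_m(x)=\sum_{i=1}^nw_i(x)\mathbb 1(Y_i=m),\qquad\widehat f_\alpha(x)=\operatorname*{argmax}_m\widehat\eta_m(x).\tag{2.2}$$
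The objective in (2.1) is continuous and strictly convex, so $w(x)$ is unique and measurable. Ties are always resolved by the smallest index.

Minimax linear weights go back to Sacks and Ylvisaker [19] and Donoho [9]. A nearest neighbor version appears in [2]. Our task is to find out how small the minimum in (2.1) is near the decision boundary when $\mu$ is irregular.

**Algorithm 2.1.**

1. Split $S_n$ into two halves and put $K=\lceil\log n\rceil$.
2. For each $\alpha'\in\{j/K:1\le j\le K^2\}$, construct $\widehat f_{\alpha'}$ from the first half by (2.1) and (2.2).
3. Return the classifier $\widehat f$ among these that makes the fewest errors on the second half.

The proofs only need (2.1) to be solved within a constant factor. By Whitney's extension theorem [21, Chapter VI, Theorem 4], $b_\alpha(x,w)$ is within a constant factor of the value of a linear program. Its variables are the Taylor coefficients of $g$ at $x,X_1,\dots,X_n$, and its constraints are the bounds on these coefficients and the pairwise compatibility inequalities. Dualizing it gives a convex quadratic program, of size polynomial in $n$ for fixed $D$.

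## 3. Theoretical properties of the procedure

### 3.1. Main result

Define
$$\Gamma=\begin{cases}\dfrac{(\alpha-1)^2d\gamma}{\alpha d-\gamma},&\alpha>1,\\[2mm]0,&\alpha\le1,\end{cases}\qquad\qquad\psi_n=n^{-\frac{\alpha}{2\alpha+d+\alpha\beta/p+\Gamma}}.$$
Thus $\Gamma>0$ exactly when $\alpha>1$, $p>1$ and $\beta>0$.

**Theorem 3.1.** *Assume (A1)–(A3) with $p\ne1$. The classifier of Algorithm 2.1 satisfies*
$$\mathbb E\,\mathcal E(\widehat f)\lesssim\psi_n^{1+\beta}=n^{-\frac{\alpha(1+\beta)}{2\alpha+d+\alpha\beta/p+\Gamma}}.$$
*For $p=1$ the bound holds with an extra factor $C_\varepsilon n^\varepsilon$, for every $\varepsilon>0$. This factor is not needed if $d=D$ and $\mu$ is supported in a ball of radius $A$.*

In all lower bounds, $M\ge2$ and $L\ge1$ are arbitrary, $A$ exceeds a constant depending only on $\alpha,\beta,p,d,D$, and $n$ is large. The infimum is over all classifiers. The bounds hold even when $\mu$ is known.

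**Theorem 3.2.** *Suppose that either (i) $\Gamma>0$ and $D\ge d+1-\gamma$, or (ii) $\Gamma=0$ and $d$ is an integer. Then*
$$\inf_{\widetilde f}\ \sup_{\text{(A1)–(A3)}}\mathbb E\,\mathcal E(\widetilde f)\gtrsim\psi_n^{1+\beta}.$$

For integer $d$, the two theorems give the minimax rate up to constants on the whole range (1.1), with two exceptions. At $p=1$ they determine, in general, only its exponent. When $D=d$, $\alpha>1$ and $0<\gamma<1$, we prove no matching lower bound and do not claim that Theorem 3.1 is sharp. The standard case $D=d\ge2$, $\beta=1$, $p=\infty$ is covered.

The proof of Theorem 3.2(i) uses a discrete measure, but atoms are not the cause of the slower rate.

**Proposition 3.3.** *Let $\alpha>1$, $0<\beta\le1$, $p=\infty$, let $d>\beta$ be an integer, and let $D=d+2$. The lower bound $\psi_n^{1+\beta}$ remains valid if $X$ is required to have the form $(V,\Psi(V))$, where $V$ is uniform on $[0,1]^d$ and both components of $\Psi$ are 1-Lipschitz.*

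If $\Psi$ were known and $\alpha$-smooth, the problem would reduce to that of [3], and the term $\Gamma$ would be absent. The term is also absent under (A3′), even though $\pi$ need not be continuous or bounded below.

**Theorem 3.4.** *Let $\alpha>0$ and $\alpha\gamma<d$. Under (A1), (A2) and (A3′), Algorithm 2.1 satisfies*
$$\mathbb E\,\mathcal E(\widehat f)\lesssim n^{-\frac{\alpha(1+\beta)}{2\alpha+d+\alpha\beta/p}},$$
*and this rate is minimax over the class. The value $p=1$ is allowed.*

For $\alpha\le1$ the exponents above are those of [10, 14, 16]. The new content is the range $\alpha>1$.

### 3.2. Comparison with the nearest neighbor rule

Take $D=d=2$, $\beta=1$ and a bounded support. The minimax rates are as follows.

| Smoothness | Assumption on $\mu$ | Rate | Source |
|---|---|---|---|
| $\alpha=1$ | $\mu(B(x,r))\gtrsim r^2$ | $n^{-1/2}$ | [3, 8] |
| $\alpha=2$ | none | $n^{-1/2}$ | [3] |
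| $\alpha=2$ | $\mu(B(x,r))\gtrsim r^2$ | $n^{-3/5}$ | Theorems 3.1 and 3.2 |
| $\alpha=2$ | strong density | $n^{-2/3}$ | [3] |

Here is the informal reason for the third line. Suppose that the nearest neighbor of $x$ lies at distance $\delta$. Copying its value gives an error of order $\delta$. On a regular design, interpolation from a few neighbors reduces the error to $\delta^\alpha$. Under (A3), however, the neighbors may lie on a line that misses $x$.

The missing derivative can then be borrowed from other close pairs of sample points within a larger distance $H$. This gives the error $\delta H^{\alpha-1}$. It fails for only a bounded number of sample points in each ball of radius $H$, whatever $\mu$ is. The margin condition limits the number of balls that matter, and balancing $\delta$ against $H$ produces $\Gamma$.

## Appendix A. Proof of Theorem 3.1

Steps 1–4 bound the risk of $\widehat f_\alpha$ built from $n$ observations. Step 5 removes the knowledge of $\alpha$. Since $\mathcal E\le1$, we may assume that $n$ is large.

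### A.1. Step 1: reduction to noiseless interpolation

Fix a sufficiently large constant $C_*\ge1$. A *$t$-stencil* for $x$ on a finite list of points $(z_i)$ is a vector $w$ such that
$$\|w\|\le C_*,\qquad\sup_{\|g\|_\alpha\le1}\Big|g(x)-\sum_iw_ig(z_i)\Big|\le C_*t.$$
Let $U(N,t)$ be the set of points $x$ for which $2N$ independent draws from $\mu$ carry a $t$-stencil with probability less than $1/2$. The existence of a stencil is a closed condition on $(x,z_1,z_2,\dots)$, so this set is Borel.

We remove the noise by averaging over groups of observations, as is done for bagged and split nearest neighbor rules [5, 18].

**Lemma A.1.** *Assume (A1) and (A2). Let $\psi=n^{-\tau}$ with $0<\tau<1/2$, and put $N_t=\lfloor nt^2/4\rfloor$. Suppose that, for some constants $a>1$ and $C_1\geq1$,*
$$\mu\big(U(N_t,t)\cap\{\Delta\le u\}\big)\lesssim\Big(\frac ut\Big)^\beta\psi^\beta\Big(\frac\psi t\Big)^a\qquad\text{for }C_1\psi\le t\le1,\ u\ge t.\tag{A.1}$$
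*Then $\mathbb E\,\mathcal E(\widehat f_\alpha)\lesssim\psi^{1+\beta}$.*

*Proof.* Let $\rho(x)^2$ be the minimum in (2.1). Taking $w=0$ shows that $\rho\le1$.

The sample contains $k=\lceil t^{-2}\rceil$ disjoint groups of size $2N_t$. Let $x\notin U(N_t,t)$. By Hoeffding's inequality, at least $k/4$ groups carry a $t$-stencil for $x$, except with probability $e^{-k/8}$. The average of these stencils has bias at most $C_*t$. Their supports are disjoint, so its norm is at most $2C_*t$. Hence $\rho(x)\le3C_*t$. Writing $\rho=\rho(X)$ and $\Delta=\Delta(X)$, we obtain
$$\mathbb P(\rho>3C_*t,\ \Delta\le u)\lesssim(u/t)^\beta\psi^\beta(\psi/t)^a+e^{-1/(8t^2)}.\tag{A.2}$$

We claim that
$$\mathbb E\big[\rho\,\mathbb 1(\Delta\le\lambda\rho)\big]\lesssim\lambda^\beta\psi^{1+\beta},\qquad\lambda\ge1.\tag{A.3}$$
Put $t_j=2^jC_1\psi$, and let $J$ be the largest index with $t_J\le1/\log n$. Split the expectation according to the size of $\rho$.

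- By (A2), the event $\rho\le3C_*t_0$ contributes $\lesssim\lambda^\beta\psi^{1+\beta}$.
- For $j<J$, apply (A.2) with $t=t_j$ and $u=6\lambda C_*t_j$. The event $3C_*t_j<\rho\le3C_*t_{j+1}$ contributes $\lesssim\lambda^\beta\psi^{1+\beta}2^{-j(a-1)}+t_je^{-(\log n)^2/8}$.
- Apply (A.2) with $t=t_J$ and $u=1$. The event $\rho>3C_*t_J$ contributes $\lesssim(\psi\log n)^{\beta+a}+e^{-(\log n)^2/8}$.

Since $a>1$, these bounds sum to (A.3).

Now condition on $X,X_1,\dots,X_n$. Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, put $w=w(X)$, and set
$$\xi=\Big\|\sum_iw_i\big(e_{Y_i}-\eta(X_i)\big)\Big\|.$$
The conditional second moment of $\xi$ is at most $\|w\|^2$. Changing $Y_i$ changes $\xi$ by at most $\sqrt2|w_i|$. By the bounded differences inequality, $\xi\le(1+s)\|w\|$ with conditional probability at least $1-e^{-s^2}$. On that event,
$$\max_m|\widehat\eta_m(X)-\eta_m(X)|\le(L+1+s)\rho .$$

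The loss $\eta_{f^*(X)}(X)-\eta_{\widehat f_\alpha(X)}(X)$ is at most twice this maximum, and it is either zero or at least $\Delta$. Put $\lambda_i=2(L+1+i)$ and split the loss at the levels $\lambda_i\rho$, $i\ge1$. This gives
$$\mathbb E\,\mathcal E(\widehat f_\alpha)\le\sum_{i\ge0}e^{-i^2}\lambda_{i+1}\,\mathbb E\big[\rho\,\mathbb 1(\Delta\le\lambda_{i+1}\rho)\big],$$
and (A.3) finishes the proof. ∎

### A.2. Step 2: a corrected nearest neighbor

Let $\phi:\mathbb R^D\to\mathbb R^q$ list the $q=\binom{D+\ell}{D}$ monomials of degree at most $\ell$. Correcting a nearest neighbor by an estimated increment is familiar from matching estimators [1]. The correction below needs no nondegeneracy of the design.

**Lemma A.2.** *Let $\alpha>1$, $0<\delta\le H\le1$ and $\delta H^{\alpha-1}\le t$. Let $E$ be a Borel set that is covered by $\mathcal N$ balls of radius $2H$, and suppose that $\mu(B(x,\delta))\ge2/N$ for every $x\in E$. Then*
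$$\mu\big(U(N,t)\cap E\big)\le3q\,\mathcal N/N.$$

*Proof.* Draw $X_0,X_1,\dots,X_N$ and $X_1',\dots,X_N'$ independently from $\mu$. Let $\nu(y)$ be the nearest neighbor of $y$ among the primed points. For each ball $W$ of the cover, put
$$Z_i^W=\big(\phi(X_i)-\phi(\nu(X_i))\big)\,\mathbb 1\big(X_i\in W,\ \|X_i-\nu(X_i)\|\le\delta\big),\qquad0\le i\le N.$$
Given the primed points, these vectors are i.i.d. By Lemma B.1 and the union bound, there is an event $F$ with $\mathbb P(F)\le q\mathcal N/N$ outside which every $W$ admits a representation
$$Z_0^W=\sum_{i\ge1}c_iZ_i^W,\qquad\sum_i|c_i|\le q.$$
We take $c_i=0$ whenever the indicator in $Z_i^W$ vanishes.

Suppose that $F$ does not occur, that $X_0\in W$, and that $\|X_0-\nu(X_0)\|\le\delta$. Define
$$\Lambda g=g(\nu(X_0))+\sum_{i\ge1}c_i\big(g(X_i)-g(\nu(X_i))\big).$$
The weights of $\Lambda$ have $\ell_1$ norm at most $2q+1$. Moreover, $\Lambda P=P(X_0)$ for every polynomial $P$ of degree at most $\ell$.

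Let $\|g\|_\alpha\le1$, and let $R$ be $g$ minus its Taylor polynomial of degree $\ell$ at $X_0$. All points used by $\Lambda$ lie in $B(X_0,5H)$, where $\|\nabla R\|\lesssim H^{\alpha-1}$. Therefore
$$|g(X_0)-\Lambda g|\le|R(X_0)-R(\nu(X_0))|+\sum_{i\geq 1}|c_i|\,|R(X_i)-R(\nu(X_i))|\lesssim\delta H^{\alpha-1}\le t.$$
So $\Lambda$ is a $t$-stencil for $X_0$ on the other $2N$ points.

For $x\in E$ we have $\mathbb P(\|x-\nu(x)\|>\delta)\le e^{-2}<1/6$. Hence $\mathbb P(F\mid X_0=x)>1/3$ on $U(N,t)\cap E$. Integrating in $x$ proves the lemma. ∎

### A.3. Step 3: counting the balls

Condition (A3) does not make $\mu$ a doubling measure. We get around this by finding, in each ball, two radii whose masses are comparable.

**Lemma A.3.** *Assume (A3). Let $H\le1$, and let the balls $B_i=B(x_i,H)$, $1\le i\le\mathcal N$, be disjoint.*

*(i) If $p>1$ and all $\omega(x_i)>0$, then $\mathcal NH^d\lesssim\mu(\bigcup_iB_i)^{1-1/p}$.*

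*(ii) If $p<1$ and all $\omega(x_i)\ge v>0$, then $\mathcal NH^d\lesssim v^{p-1}$.*

*Proof.* By the definition of $\omega$,
$$\omega(y)\le\mu(B(x,r+s))/s^d\qquad\text{for }y\in B(x,r),\ 0<s\le1.\tag{A.4}$$

(i) Fix $\theta\in(1,p)$ and put $J=\theta d/(\theta-1)>d$. For a given $i$, let $r_j=2^{-j}H$ and $m_j=\mu(B(x_i,r_j))$. Since $m_j\ge\omega(x_i)r_j^d$, there is a first $j\geq0$ with $m_{j+1}\ge2^{-J}m_j$. For this index, $m_j\le2^{-jJ}m_0$. By (A.4), $\omega\le m_j/r_{j+1}^d$ on $B(x_i,r_{j+1})$. Hence
$$\int_{B_i}\omega^{-\theta}d\mu\ge2^{-J}m_j^{1-\theta}r_{j+1}^{\theta d}\gtrsim\mu(B_i)^{1-\theta}H^{\theta d},$$
where the powers of $2^j$ cancel by the choice of $J$.

Let $S=\bigcup_iB_i$. Solving for $H^d$, summing over $i$ and applying Hölder's inequality gives
$$\mathcal NH^d\lesssim\mu(S)^{1-1/\theta}\Big(\int_S\omega^{-\theta}d\mu\Big)^{1/\theta}.$$
Finally, by (A3),
$$\int_S\omega^{-\theta}d\mu\le\int_0^\infty\min\{\mu(S),(As^{-1/\theta})^p\}\,ds\lesssim\mu(S)^{1-\theta/p}.$$
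For $p=\infty$ the last bound follows directly from $\omega\ge1/A$.

(ii) Fix $\theta\in(p,1)$ and put $J=\theta d/(1-\theta)$. Now let
$$r_j=(1-2^{-j-1})H,\qquad s_j=r_{j+1}-r_j=2^{-j-2}H,\qquad m_j=\mu(B(x_i,r_j)).$$
We have $m_0\ge v(H/2)^d$ and $m_j\le1$. So there is a first $j$ with $m_{j+1}\le2^Jm_j$, and for it $m_j\ge2^{jJ}m_0$. By (A.4), $\omega\vee v\le2^Jm_j/s_j^d$ on $B(x_i,r_j)$. Thus
$$\int_{B_i}(\omega\vee v)^{-\theta}d\mu\gtrsim m_j^{1-\theta}s_j^{\theta d}\gtrsim v^{1-\theta}H^d.$$
Summing over $i$ and using
$$\int(\omega\vee v)^{-\theta}d\mu\le\int_0^{v^{-\theta}}(As^{-1/\theta})^p\,ds\lesssim v^{p-\theta}$$
proves the claim. ∎

Take a maximal subset of a set $E$ with pairwise distances greater than $2H$. The balls of radius $H$ around its points are disjoint, and those of radius $2H$ cover $E$. So Lemma A.3 supplies the covers needed in Lemma A.2.

### A.4. Step 4: the choice of the two scales

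We verify (A.1) for $\psi=\psi_n$. Write $N=N_t\asymp nt^2$ and $U=U(N,t)$. When $p=\infty$, the sets $\{\omega<v\}$ below are null once $C_1$ is large enough.

*Case 1: $\alpha\le1$ or $p<1$.* Here $\Gamma=0$. Put $h=t^{1/\alpha}$ and
$$v=\frac2{Nh^d}\asymp\psi^{\beta/p}\Big(\frac\psi t\Big)^{2+d/\alpha}.$$
On $E=\{\omega\ge v\}$ we have $\mu(B(x,h))\ge2/N$.

If $\alpha\le1$, the nearest neighbor of $x\in E$ is itself a $t$-stencil with probability at least $1-e^{-2}$. So $U\cap E$ is empty. If $\alpha>1$ and $p<1$, Lemma A.2 with $\delta=H=h$ and Lemma A.3(ii) give
$$\mu(U\cap E)\lesssim v^{p-1}/(Nh^d)\lesssim v^p.$$
In both situations, (A3) yields
$$\mu(U)\lesssim v^p\asymp\psi^\beta(\psi/t)^{p(2\alpha+d)/\alpha},\tag{A.5}$$
or $\mu(U)=0$ if $p=\infty$. The last exponent exceeds one by (1.1), so (A.1) holds.

*Case 2: $\alpha>1$ and $p>1$.* Define
$$H_*=\psi^{\frac{d-\gamma}{\alpha d-\gamma}},\qquad\delta=\psi H_*^{1-\alpha}.\tag{A.6}$$
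We have $\beta=\gamma+\beta/p$ and
$$\alpha(d-\gamma)^2=(d-\alpha\gamma)(\alpha d-\gamma)+(\alpha-1)^2d\gamma .$$
From these identities and the definitions,
$$\delta^d=\psi^\gamma H_*^{d-\gamma},\qquad n\psi^{2+\beta}H_*^{d-\gamma}=1,\qquad\psi\le\delta\le H_*.\tag{A.7}$$

Take $H=H_*\vee t$. Then $\delta H^{\alpha-1}\le t$. Indeed, the left side equals $\psi$ if $H=H_*$, and otherwise it is at most $\delta\le H_*<t$. Put
$$v=\frac2{N\delta^d}\asymp\psi^{\beta/p}\Big(\frac\psi t\Big)^2,\qquad E=\{\omega\ge v,\ \Delta\le u\}.$$

By (1.2), $\Delta\lesssim u+H\lesssim uH/t$ on every ball of radius $H$ centered in $E$. By (A2), any finite union of such balls has mass $\lesssim(uH/t)^\beta$. Lemma A.3(i) therefore gives a cover of $E$ with
$$\mathcal N\lesssim(u/t)^\gamma H^{\gamma-d}\le(u/t)^\beta H_*^{\gamma-d}.$$
Lemma A.2 and (A.7) now yield
$$\mu(U\cap E)\lesssim\Big(\frac ut\Big)^\beta\frac{H_*^{\gamma-d}}{nt^2}=\Big(\frac ut\Big)^\beta\psi^\beta\Big(\frac\psi t\Big)^2.$$
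Also $\mu(\omega<v)\lesssim\psi^\beta(\psi/t)^{2}$ by (A3). So (A.1) holds with $a=2$.

*The value $p=1$.* Condition (A3) then holds with every $p'<1$. Letting $p'$ approach one gives the bound with the factor $n^\varepsilon$. If $d=D$ and the support lies in a ball of radius $A$, the conclusion $\mathcal NH^d\lesssim1$ of Lemma A.3(ii) follows by comparing volumes. Case 1 then applies unchanged.

### A.5. Step 5: adaptation

Let $\alpha'$ be the largest grid point not exceeding $\alpha$. For large $n$ we have $\alpha-\alpha'\le1/\log n$ and $\lceil\alpha'\rceil=\lceil\alpha\rceil$. Then $\|\eta_m\|_{\alpha'}\le2L$, and (1.1) holds for $\alpha'$.

The constants in Steps 1–4 are uniform for $\alpha'$ in a small left neighborhood of $\alpha$. The exponent of $\psi_n$ is Lipschitz there, so replacing $\alpha$ by $\alpha'$ changes $\psi_n$ by a bounded factor. Halving the sample does the same. Hence $\mathbb E\,\mathcal E(\widehat f_{\alpha'})\lesssim\psi_n^{1+\beta}$.

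Apply Lemma B.2 with $t=\psi_n$, conditionally on the first half of the sample:
$$\mathbb E\,\mathcal E(\widehat f)\lesssim\psi_n^{1+\beta}+\frac{\log(2K^2)}{n\psi_n}.$$
The quantity $n\psi_n^{2+\beta}$ grows as a positive power of $n$. In Case 2 this follows from (A.7). Otherwise it follows from $d+\alpha\beta/p>\alpha\beta$, which holds by (1.1). The second term is therefore negligible. ∎

## Appendix B. Auxiliary results

The first lemma combines the maximal volume basis, also known as a barycentric spanner [4], with a leave-one-out argument.

**Lemma B.1.** *Let $Z_0,\dots,Z_N$ be i.i.d. in $\mathbb R^q$. With probability at least $1-q/(N+1)$, one can write $Z_0=\sum_{i\ge1}c_iZ_i$ with $\sum_i|c_i|\le q$.*

*Proof.* Given vectors $z_0,\dots,z_N$, choose among them a basis of their span whose parallelepiped has maximal volume. By Cramer's rule, every other $z_i$ has coordinates in $[-1,1]$ in this basis. So at most $q$ of the vectors lack the required representation in terms of the others. The claim follows by exchangeability. ∎

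The second is a multiclass version of the usual hold-out bound under a margin condition; compare [11, 13].

**Lemma B.2.** *Assume (A2). Let $\widehat f$ minimize the number of errors on $n'$ independent observations over a fixed finite set $\mathcal F$ of classifiers. Then, for $0<t\le1$,*
$$\mathbb E\,\mathcal E(\widehat f)\le3\min_{f\in\mathcal F}\mathcal E(f)+2At^{1+\beta}+\frac{8\log(2|\mathcal F|)}{n't}.$$

*Proof.* Let $W_f=\mathbb 1(f(X)\ne Y)-\mathbb 1(f^*(X)\ne Y)$, with empirical mean $\overline W_f$. Then $\mathbb EW_f=\mathcal E(f)$ and
$$\mathbb EW_f^2\le\mu(f\ne f^*)\le At^\beta+\mathcal E(f)/t.$$
Put $\lambda=t/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log\mathbb E\exp\big\{\pm n'\lambda(\overline W_f-\mathcal E(f))\big\}\le n'\lambda\big(\lambda At^\beta+\mathcal E(f)/2\big).$$
Let $\xi=\max_f\{|\overline W_f-\mathcal E(f)|-\mathcal E(f)/2\}$. Jensen's inequality gives
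$$\mathbb E\xi\le\lambda At^\beta+\frac{\log(2|\mathcal F|)}{n'\lambda}.$$
For every $f\in\mathcal F$,
$$\tfrac12\mathcal E(\widehat f)\le\overline W_{\widehat f}+\xi\le\overline W_f+\xi\le\tfrac32\mathcal E(f)+2\xi .$$
Taking expectations proves the lemma. ∎

The third is a form of Assouad's lemma; see [3, 22].

**Lemma B.3.** *Let $S_z$, $z\in G$, be finitely many disjoint sets. For $\sigma\in\{\pm1\}^G$, let $g_\sigma$ satisfy $\|g_\sigma\|_\alpha\le C$ and $g_\sigma=\sigma_z\psi$ on $S_z$. Suppose that $\int(g_\sigma-g_{\sigma'})^2d\mu\le C/n$ whenever $\sigma$ and $\sigma'$ differ in one coordinate.*

*Then there is $c=c(C)>0$ with the following property. The models with $\eta_{1,2}=(1\pm cg_\sigma)/2$ and $\eta_m=0$ for $m>2$ satisfy (A1) with $L=1$ and have $\Delta=c|g_\sigma|$. For every classifier $\widetilde f$,*
$$\max_\sigma\mathbb E_\sigma\mathcal E(\widetilde f)\ge\frac{c\psi}4\,\mu\Big(\bigcup_zS_z\Big).$$

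*Proof.* For small $c$ we have $\eta_{1,2}\in[1/4,3/4]$ and $\|\eta_{1,2}\|_\alpha\le1$. The Kullback–Leibler divergence between the sample laws at neighboring $\sigma,\sigma'$ is at most $4c^2C/3\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Thus, at each $x\in S_z$, the probability of missing the Bayes label is at least $1/4$ on average over $\sigma$. Each miss costs at least $c\psi$. Integrate over $x$. ∎

## Appendix C. Additional proofs

In any dimension, let $\Phi_0$ be a smooth function that equals one on $B(0,1/4)$ and vanishes outside $B(0,1/3)$. Put $\Phi_1(x)=x_1\Phi_0(x)$. For $H\le1$, any signed sum of the functions $H^\alpha\Phi_i((\cdot-z)/H)$ over $H$-separated centers $z$ has bounded $\|\cdot\|_\alpha$ norm. Let $\chi$ be a smooth compactly supported function with $\chi(y)=y$ on $[0,\sqrt D]$.

### C.1. Proof of Theorem 3.2(i)

Let $\psi=\psi_n$, and take $H=H_*$ and $\delta$ from (A.6). Since $\gamma>0$, (A.7) gives $\delta/H=(\psi/H)^{\gamma/d}\to0$.

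Write points as $(x',y)\in\mathbb R^k\times\mathbb R$, where $k=D-1\ge d-\gamma$. Put
$$Q=\lceil H^{(\gamma-d)/k}\rceil,\qquad G=\{H,2H,\dots,QH\}^k,\qquad|G|\asymp H^{\gamma-d}.$$
For $z\in G$ and $0<r\le1$,
$$|G\cap B(z,r)|\gtrsim|G|\,r^{d-\gamma}.\tag{C.1}$$
Indeed, for $r\le H$ the right side is $\lesssim1$. For $r>H$ the left side is $\gtrsim\min(r/H,Q)^k$, and $(r/H)^k\ge(r/H)^{d-\gamma}$.

**The distribution.** For each $z\in G$, place

- a column of *heavy* atoms at $(z,2^{-j})$, $j\ge0$, with masses $2^{-j\beta}/|G|$;
- one *light* atom at $(z+\delta e_1,0)$, with mass $\psi^\beta/|G|$.

The total mass lies between two positive constants. Normalize it to obtain $\mu$. Let $S_z$ be the light atom attached to $z$, and set
$$g_\sigma(x',y)=\chi(y)+H^\alpha\sum_{z\in G}\sigma_z\Phi_1\Big(\frac{x'-z}H\Big).$$
At a heavy atom of height $y$ we have $g_\sigma=y$, for every $\sigma$. At $S_z$ we have $g_\sigma=\sigma_zH^{\alpha-1}\delta=\sigma_z\psi$.

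**Margin.** For $t>0$,
$$\mu(|g_\sigma|\le t)\lesssim\sum_{j:\,2^{-j}\le t}2^{-j\beta}+\psi^\beta\mathbb 1(\psi\le t)\lesssim t^\beta.\tag{C.2}$$

**Lower density.** Consider a ball of radius $r\le1$ around a heavy atom $(z,y)$. From each column within distance $r/2$ of $z$, it contains the atom of height $y$. If $y\le r/2$, it also contains the atom with height in $(r/4,r/2]$. By (C.1), its mass is
$$\gtrsim r^{d-\gamma}(y\vee r)^\beta\ge y^{\beta/p}r^d.$$

Now center the ball at $S_z$. If $r\le4\delta$, the light atom alone has mass
$$\asymp\psi^\beta H^{d-\gamma}=\psi^{\beta/p}\delta^d\gtrsim\psi^{\beta/p}r^d.$$
If $r>4\delta$, the ball contains the atom with height in $(r/4,r/2]$ from each column within distance $r/4$ of $z$. Its mass is then $\gtrsim r^{d-\gamma+\beta}\ge\psi^{\beta/p}r^d$, because $r\ge\delta\ge\psi$.

We have shown that $\omega\gtrsim|g_\sigma|^{\beta/p}$ almost everywhere. Together with (C.2), this gives (A3), also for $p=\infty$.

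**Conclusion.** On the atoms, flipping $\sigma_z$ changes $g_\sigma$ only at $S_z$. By (A.7), the squared $L^2(\mu)$ norm of the change is $\lesssim\psi^{2+\beta}H^{d-\gamma}=1/n$. The light atoms have total mass $\asymp\psi^\beta$. Lemma B.3 gives the lower bound $\psi^{1+\beta}$. ∎

### C.2. Proof of Proposition 3.3

Here $\gamma=\beta$. Keep $\psi,H,\delta$ as above, and put
$$Q=\lceil H^{\beta/d-1}\rceil,\qquad G=\{H,\dots,QH\}^d,\qquad s(v)=\operatorname{dist}(v,G).$$
Then $|G|\asymp H^{\beta-d}$, $|G|\delta^d\asymp\psi^\beta$ and $QH\asymp H^{\beta/d}\to0$. Moreover,
$$\mathbb P(s(V)\le r)\lesssim r^\beta,\qquad r>0.\tag{C.3}$$
For $r\le H$ this follows from the bound $|G|r^d\lesssim H^\beta(r/H)^d$. For $r>H$ it follows from the bound $1\wedge(QH+2r)^d$.

Define
$$\Psi(v)=\Big((s(v)-\delta)_+,\ \min\{\delta,(2\delta-s(v))_+\}\Big).$$
Both components are 1-Lipschitz, so the law of $(V,\Psi(V))$ satisfies (A3) with $p=\infty$. For $(v,y,y')\in\mathbb R^d\times\mathbb R\times\mathbb R$, put
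$$g_\sigma(v,y,y')=\chi(y)+H^\alpha\sum_{z\in G}\sigma_z\Phi_1\Big(\frac{(y',\,v-z)}H\Big).$$
Let $z$ be the grid point nearest to $v$, and write $s=s(v)$. On the graph,
$$g_\sigma=\begin{cases}\sigma_z\psi,&s\le\delta,\\ s-\delta+\sigma_zH^{\alpha-1}(2\delta-s),&\delta\le s\le2\delta,\\ s-\delta,&s\ge2\delta.\end{cases}$$

We check that $\mu(|g_\sigma|\le t)\lesssim t^\beta$. On $\{s\ge2\delta\}$ we have $g_\sigma\ge s/2$, and (C.3) applies. The set $\{s\le2\delta\}$ has mass $\asymp\psi^\beta$, which suffices for $t\ge\psi$. For $t<\psi$, only the shells $\delta\le s\le2\delta$ contribute from this set. There $g_\sigma$ increases in $s$ with slope at least $1/2$. So their contribution is
$$\lesssim|G|\delta^{d-1}t\asymp\psi^\beta t/\delta\le\psi^{\beta-1}t\le t^\beta,$$
where we used $\beta\le1$.

Flipping $\sigma_z$ changes $g_\sigma$ by at most $2\psi$ on a set of mass $\lesssim\delta^d$, and $\psi^2\delta^d=1/n$ by (A.7). Apply Lemma B.3, with $S_z$ the part of the graph above $B(z,\delta)$. ∎

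### C.3. Proof of the upper bound in Theorem 3.4

We show that, for a sufficiently large constant $C_2$,
$$h\le1\ \text{ and }\ N\pi(x)h^d\ge C_2\qquad\Longrightarrow\qquad x\notin U(N,h^\alpha).\tag{C.4}$$
The tail bound on $\pi$ then gives (A.5) for every $p$, with $\psi=n^{-\alpha/(2\alpha+d+\alpha\beta/p)}$. Lemma A.1 and Step 5 complete the proof. Step 5 applies because $\alpha\gamma<d$.

To prove (C.4), we use a point-picking argument to find a ball near $x$ on which $\mu$ is well spread. Taking $r=1$ in (A3′) shows that $\pi\le A$. Put $J=d+2\ell$. Choose $y\in B(x,h)$ at which the function $\pi(y)(h-\|y-x\|)^J$ is at least half of its supremum over $B(x,h)$. Let $r=(h-\|y-x\|)/2>0$. Comparing with the points of $B(y,r)$, and with $x$, gives
$$\sup_{B(y,r)}\pi\le2^{J+1}\pi(y),\qquad\pi(y)\ge\tfrac12\pi(x)\Big(\frac h{2r}\Big)^J.$$
By (A3′),
$$\mu(B(y,r))\ge\pi(y)r^d/A\gtrsim\pi(x)h^d(h/r)^{2\ell}.\tag{C.5}$$
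It also follows that, given $X\in B(y,r)$, the vector $(X-y)/r$ has a density bounded by $2^{J+1}A$ on the unit ball.

The determinant of $(\phi(z_1),\dots,\phi(z_q))$ is a nonzero polynomial in $(z_1,\dots,z_q)$, so its zero set is Lebesgue null. Hence there is a constant $c_0>0$ such that $q$ independent rescaled draws from the ball have $|\det|\ge c_0$ with probability at least $15/16$. Call such a tuple good.

Put $T=\lceil(h/r)^{2\ell}\rceil$. If $C_2$ is large, (C.5) and Chebyshev's inequality show that at least $2qT$ of the $2N$ draws fall in $B(y,r)$, with probability at least $7/8$. Split the first $2qT$ of them into $2T$ tuples. By Markov's inequality, at least $T$ tuples are good, with conditional probability at least $7/8$.

For a good tuple, Cramer's rule gives
$$\phi\Big(\frac{x-y}r\Big)=\sum_{i=1}^qc_i\phi(z_i),\qquad\sum_i|c_i|\lesssim(h/r)^\ell.$$
The weights $c_i$ reproduce polynomials of degree at most $\ell$ at $x$. Expanding $g$ around $y$ bounds their bias by a constant times $h^\alpha+(h/r)^\ell r^\alpha\le2h^\alpha$.

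The average over $T$ good tuples obeys the same bias bound and has norm $\lesssim(h/r)^\ell/\sqrt T\le1$. It is therefore an $h^\alpha$-stencil, and it exists with probability at least $3/4$. This proves (C.4). ∎

### C.4. Proof of the lower bounds in Theorems 3.4 and 3.2(ii)

We adapt the usual hypercube construction [3, 10]. Assume $\alpha\gamma<d$ and work in $\mathbb R^d$. Put
$$\psi=n^{-\frac\alpha{2\alpha+d+\alpha\beta/p}},\qquad h=\psi^{1/\alpha},\qquad v=\psi^{\beta/p},\qquad Q=\big\lceil\psi^{(\beta-\beta/p)/d}/h\big\rceil.$$
Let $G=\{h,\dots,Qh\}^d$ and $S_z=B(z,h/4)$. These balls lie in $B(0,R)$, where $R=2\sqrt d\,Qh$. Since $\alpha\gamma<d$, we have $R^d\asymp\psi^{\beta-\beta/p}$. Give the balls the density $v$, so that their total mass is $\asymp\psi^\beta$. We add a background and a function $g_0$ as follows.

- If $\gamma=0$, then $R\gtrsim1$. Put density one on a unit ball at distance one from $B(0,R)$. Let $g_0$ be a smooth bump equal to one on that ball and to zero on $B(0,R)$.
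- If $\gamma>0$, then $R\to0$ and $R^{d/(p-1)}\asymp v$. Put density $\|x\|^{d/(p-1)}$ on the annulus $2R\le\|x\|\le1$, and let
$$g_0(x)=\|x\|^\alpha\big(1-\Phi_0(x/(4R))\big)\Phi_0(x/4).$$
Its derivatives of order $j\le\ell+1$ are $O(\|x\|^{\alpha-j})$, so $\|g_0\|_\alpha\lesssim1$.

The total mass is $\asymp1$. Normalize it, and set
$$g_\sigma(x)=g_0(x)+\psi\sum_{z\in G}\sigma_z\Phi_0\Big(\frac{x-z}h\Big).$$

**Minimal mass.** Let $x\in S_z$. For $r\le 8R$, the balls $S_{z'}$ fill a fixed fraction of $B(x,r)$. If $\gamma=0$, the same holds for all $r\le1$. If $\gamma>0$ and $8R<r\le1$, the annulus fills a fixed fraction of $B(x,r)$, and its density is $\gtrsim v$. For $x$ in the background, a fixed fraction of $B(x,r)$ lies in the background and has density $\gtrsim\pi(x)$.

**Tail and margin.** The balls $S_z$ have total mass $\asymp\psi^\beta$, density $\asymp\psi^{\beta/p}$, and $|g_\sigma|=\psi$. This is consistent with both conditions. The background for $\gamma=0$ has density and $|g_\sigma|$ of order one. For $\gamma>0$, the part of the annulus inside $B(0,r)$ has mass $\lesssim r^{d+d/(p-1)}=r^{d\beta/\gamma}$. This gives the tail exponent $p$. It also gives the margin exponent $d\beta/(\alpha\gamma)\ge\beta$. For $p=\infty$ the density is bounded below on the support.

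Flipping one sign changes $g_\sigma$ by $\lesssim\psi^2vh^d=1/n$ in squared $L^2(\mu)$ norm. Lemma B.3 gives the lower bound $\psi^{1+\beta}$ of Theorem 3.4.

Finally, if $\Gamma=0$, then (1.1) implies $\alpha\gamma<d$. Embedding the construction in $\mathbb R^d\times\{0\}\subseteq\mathbb R^D$ gives models that satisfy (A1)–(A3). This proves Theorem 3.2(ii). ∎
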